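# Skeptical Minorities and Herd Reliability in Age-Based Gossiping on Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ nodes that follow a changing event by gossiping the updates of a reliable and an unreliable source. If every node gives up at most a bounded number of versions in exchange for reliability, a constant fraction of the nodes holds unreliable information. We ask how many nodes must become *skeptics*, which discard all unreliable packets, to bring this fraction below a given $\varepsilon$. With $\varepsilon$ and the update rates fixed, we prove that $O(n\sqrt{\log\Delta/\log n})$ suitably placed skeptics suffice on every connected vertex-transitive network of degree $\Delta$. The version age stays within a constant factor of its minimum. A vanishing minority therefore protects almost everyone whenever $\Delta=n^{o(1)}$. For small $\varepsilon$, we construct networks, with degrees from about $(\log n)^3$ to $n/\log n$, on which no placement improves this order. Also for small $\varepsilon$, the optimal fraction of skeptics is $\Theta(1/\log n)$ on the fully connected network and on vertex-transitive expanders, and $\Theta(n^{-1/(d+1)})$ on the $d$-dimensional torus.

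## I. Introduction

We consider the two-source system of Kaswan and Ulukus [1]. An event (E) changes at Poisson rate $\lambda_E$. A reliable source (R) and an unreliable source (U) deliver its current version to uniformly chosen nodes, at total rates $\lambda_R$ and $\lambda_U$. Each of the $n$ nodes stores one packet and forwards it to random neighbors at total rate $\lambda$. The version age of a node is the number of versions by which its packet lags behind the event.

In [1] all nodes follow the same rule for choosing between packets. In practice an operator may be able to reprogram only a few sensors, and only a few readers may insist on a trusted news outlet. This leads to the question of whether a small cautious minority can keep everybody else reliable.

The closest works are [1] and its sequel [2]. For the fully connected network, they derive recursions for the version age and for the long-term fraction $F$ of nodes with unreliable packets, when every node sacrifices up to $G$ versions for reliability. The cases $G=0,1$ are in [1], and general $G$ is in [2]. Packets that deteriorate in transit are studied in [3], [4]. With one source, [5] finds logarithmic age on the fully connected network, and [6] treats general graphs through first passage percolation. Outside the age literature, [7] examines fact-checkers that actively counter a rumor, and [8] shows that the faster of two competing infections takes over a random regular graph.

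In this paper, nodes are of two kinds:

- An *ordinary* node keeps the fresher of two packets from the same source. It prefers a reliable packet to an unreliable one unless the latter is more than $G$ versions fresher, where $G$ is fixed and finite.
- A *skeptic* discards every unreliable packet and keeps its freshest reliable packet.

Skeptics gossip at the usual rate and cannot correct other nodes. The recursions of [1], [2] rely on a ranking of packets shared by all nodes, which no longer exists. For example, an ordinary node can drop a reliable packet in favor of an unreliable one that the next node refuses, so that neither gets through.

Let $\alpha_\varepsilon$ be the smallest fraction of skeptics that achieves $F\le\varepsilon$. Let $x_{\min}$ be the expected version age when all nodes put freshness first. Let $\Pi$, the *price of reliability*, be the extra age incurred when all nodes are skeptics. For every connected vertex-transitive network of degree $\Delta$, with the rates and $\varepsilon$ fixed, we prove

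$$
\frac{c}{x_{\min}}\le\alpha_\varepsilon\le C\min\Big\{\frac{\Pi}{x_{\min}},\frac{\log\Delta}{\Pi}\Big\}\le C'\sqrt{\frac{\log\Delta}{\log n}} .
$$

The lower bound requires $\varepsilon$ to be below an explicit constant.

The two terms of the minimum come from different mechanisms. When $\Pi$ is small, the race between packets is close, and the slight slowdown caused by random skeptics decides it. When $\Pi$ is large, we show that few nodes suffice to cut the network into small pieces, which confine unreliable packets. We prove these upper bounds first. We then prove the lower bound, and show that the last expression is attained for small $\varepsilon$ and degrees from about $(\log n)^3$ to $n/\log n$. We finally determine the order of $\alpha_\varepsilon$ for the usual topologies.

## II. System Model and Time-Reversed Characterization

The network is a simple connected graph with $n\ge3$ nodes and degree $\Delta$. It is vertex-transitive, meaning that any node can be mapped to any other by an automorphism. We choose the time unit so that $\lambda=1$. Each directed edge then carries transmissions at rate $1/\Delta$. Put

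$$
\mu=\lambda_R+\lambda_U,\qquad p=\lambda_R/\mu,\qquad q=1-p,\qquad s=\log(4\Delta).
$$

Packets are injected at each node at rate $\mu/n$, and each is independently reliable with probability $p$. All the Poisson processes are independent. An ordinary node keeps the packet of higher *score*, where the score is the version number, increased by $G+\frac12$ for a reliable packet.

Let $\mathcal S$ be the set of skeptics. Suppose that during a unit interval R updates every node and the event does not change. The state at the end of the interval then does not depend on the earlier state. Such intervals occur independently with positive probability. Hence long-term expectations exist, and they equal expectations at time $0$ in the system run from time $-\infty$.

We write $F(\mathcal S)$ for the expected fraction of nodes with unreliable packets and $x_i$ for the expected version age at node $i$. For $0<\varepsilon<1$, let

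$$
\alpha_\varepsilon=\min\{|\mathcal S|/n:\ F(\mathcal S)\le\varepsilon\}.
$$

The age $x_{\min}$ corresponds to $G=0$ and no skeptics, and $x_{\min}+\Pi$ corresponds to all nodes being skeptics. Unless stated otherwise, positive constants $c,C,C'$ depend only on $\varepsilon$, $G$ and the rates.

For a set $A$ of nodes, $d_u(A)$ is the number of neighbors of $u$ in $A$. We put $\partial A=\{u\notin A:d_u(A)>0\}$ and $\bar A=A\cup\partial A$.

A *route* from $(u,t')$ to $(i,t)$ is a chain of transmissions, possibly empty, that leads from $u$ to $i$ at increasing times in $(t',t]$. For a packet injected at $u$ at time $t'<t$, we use the following terms:

- It is *available* at $(i,t)$ if such a route exists. Its *delay* is $t-t'$.
- It is *unfiltered* at $(i,t)$ if some such route contains no skeptic, endpoints included.
- It is the *leader* at $(i,t)$ if it is the available packet of smallest delay.

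As in [6], we explore backward in time. Let the *cluster* $B_\tau$ be the set of nodes $u$ with a route from $(u,-\tau)$ to $(i,0)$. This is a Markov chain started from $\{i\}$, in which each $u\notin A$ joins the current set $A$ at rate $d_u(A)/\Delta$. Given the chain, the delays $T=T_1<T_2<\cdots$ of the available packets form a Poisson process of intensity $\mu|B_\tau|/n$. Define

$$
r=\mathbb E[T],\qquad \gamma=\mathbb E[T_2-T_1],\qquad \Lambda(\tau)=\frac1n\int_0^\tau|B_u|\,du .
$$

A network that puts freshness first delivers the version of the leader, so $x_{\min}=\lambda_Er$. A network of skeptics delivers the version of the first reliable packet in the list $T_1,T_2,\ldots$, so

$$
\Pi=\lambda_E\sum_{j\ge1}q^j\,\mathbb E[T_{j+1}-T_j].
$$

The points $\Lambda(T_j)$ form a Poisson process of rate $\mu$ independent of the cluster, and $\Lambda^{-1}$ is concave. The expected gaps are therefore nonincreasing in $j$, which gives

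$$
q\lambda_E\gamma\le\Pi\le(q/p)\lambda_E\gamma. \tag{1}
$$

Each node receives transmissions at total rate $1$. The expected number of $h$-hop routes from time $-\tau$ to $(i,0)$ is thus $\tau^h/h!$. It follows that $\mathbb E|B_\tau|\le e^\tau$ and $\mathbb P(T\le\tau)\le\mu e^\tau/n$. Hence $r\ge\log(n/\mu)-1$. Since also $r\ge1/\mu$,

$$
r\ge c\log n. \tag{2}
$$

Finally, the cluster always contains $i$, so the Markov property gives

$$
\mathbb P(T>t+t')\le\mathbb P(T>t)\,\mathbb P(T>t'). \tag{3}
$$

The next lemma is all that we need to know about the mixed dynamics.

**Lemma 1.** *The following hold for every $\mathcal S$.*

*(a) Suppose the leader at $(i,t')$ is reliable. At every time $t\ge t'$, node $i$ holds a packet of at least the leader's version. If that packet is unreliable, it was injected after the leader and is unfiltered at $(i,t)$.*

*(b) Suppose an unreliable packet that is unfiltered at $(i,t)$ is more than $G$ versions fresher than every reliable packet available at $(i,t)$. Then $i$ holds an unreliable packet at time $t$.*

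**Proof.** A packet held by a node is available there, and it is unfiltered if it is unreliable. Also, given a route to $(i,t)$, any packet that reaches a node of the route before the route leaves that node is available at $(i,t)$.

In (a), no packet available at $(i,t')$ has a higher version than the leader. Every node therefore ranks a reliable packet of that version first among them, and such a packet is passed along the leader's whole route. Afterwards the score at $i$ never decreases. In particular, an unreliable replacement must have a strictly higher version.

In (b), let $v$ be the version of the given packet. Ordinary nodes rank unreliable packets of version at least $v$ above all other available packets. One of them is therefore passed along the whole route without skeptics. ∎

## III. Reliability and Version Age Analysis

Let $Y$ be the smallest delay, measured at time $0$, of a reliable packet that has been the leader at $(i,t')$ for some $t'\le0$. This variable does not depend on $\mathcal S$. By Lemma 1(a), $x_i\le\lambda_E\mathbb E[Y]$.

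**Lemma 2.** *We have $\mathbb E[Y]\le r/p$ and $\mathbb E[Y^2]\le Cr^2$, where $C$ depends only on $p$.*

**Proof.** Explore backward from $(i,0)$ until the leader is found. If it is unreliable, restart from $(i,-T)$, and continue until a reliable leader is found. By the strong Markov property, $Y$ is at most a sum of independent copies of $T$. The number of terms is independent of them and geometric with mean $1/p$. Since $\mathbb P(T>2r)\le\frac12$, (3) gives $\mathbb E[T^2]=O(r^2)$. Both claims follow. ∎

We next show that $\gamma$ controls the fluctuations of $T$. The proof starts from a martingale variance identity, as in Aldous's work on increasing set-valued chains [9].

**Lemma 3.** *For all $\tau\ge0$, we have $\mathbb P(T>\tau)\,\mathbb E[(\tau-T)^+]\le\gamma$.*

**Proof.** Put $P(t)=\mathbb P(T\le t)$ and $I(\tau)=\int_0^\tau P(t)\,dt=\mathbb E[(\tau-T)^+]$. Let $A_u$ be the cluster, killed at $T$, and let $Q$ be its generator. Let $h_t(A)$ be the probability of surviving for time $t$ from $A$, with $h_t=0$ at the dead state. Since $\partial_th_t=Qh_t$,

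$$
\frac{d}{du}\mathbb E[h_{\tau-u}(A_u)^2]=\mathbb E\sum_{A'\ne A_u}Q(A_u,A')\big(h_{\tau-u}(A')-h_{\tau-u}(A_u)\big)^2. \tag{4}
$$

The integral of the left side over $[0,\tau]$ is $P(\tau)(1-P(\tau))$.

The cluster started from $A\cup\{v\}$ is the union of those started from $A$ and from $v$. By transitivity,

$$
0\le h_t(A)-h_t(A\cup\{v\})\le P(t).
$$

No jump increases $h$, so the growth jumps contribute to the right side of (4) at most

$$
P(\tau-u)\,\mathbb E[-Qh_{\tau-u}(A_u)]=P(\tau-u)P'(\tau).
$$

The killing jumps contribute at most $\mathbb E[(\mu|A_u|/n)h_{\tau-u}(A_u)]$. The integral of this expression is the probability of finding exactly one packet by $\tau$. Hence

$$
\frac{d}{d\tau}\big[(1-P)I\big]=P(1-P)-P'I\le\mathbb P(T_1\le\tau<T_2).
$$

Now $I(0)=0$, and the right side integrates to $\gamma$ over $[0,\infty)$. ∎

Fix an integer $K\ge1$ with $q^K\le\varepsilon/4$, and put $\delta=\varepsilon/(16K)$. Define $a<b$ by $\mathbb P(T<a)=\mathbb P(T>b)=\delta$. Let

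$$
w=b-a,\qquad \tau_*=a+Kw.
$$

Lemma 3 at $\tau=b$, and (3), give respectively

$$
w\le\gamma/\delta^2,\qquad r\le b/(1-\delta)\le2\tau_*. \tag{5}
$$

Let $T_i^{\mathcal S}$ be the smallest delay of an unreliable packet that is unfiltered at $(i,0)$, with $T_i^{\mathcal S}=\infty$ for $i\in\mathcal S$. Below, a random set of skeptics is always drawn once, independently of the Poisson processes.

**Lemma 4.** *We have $\mathbb P(Y>\tau_*)\le3\varepsilon/8$. If a random set $\mathcal S$ satisfies $\mathbb E|\mathcal S|\le\alpha n$, where $\alpha>0$, and $\mathbb P(T_i^{\mathcal S}\le\tau_*)\le2\delta$ for all $i$, then $\mathbb E[F(\mathcal S)]\le\varepsilon/2$ and $\alpha_\varepsilon\le2\alpha$.*

**Proof.** Consider the leaders at $(i,-jw)$ for $0\le j<K$. With probability at least $1-2K\delta$, all their delays lie in $(a,b)$. Their injection times then lie in disjoint subintervals of $(-\tau_*,0)$, so they are distinct packets. Which packets are leaders does not depend on the reliability labels. Thus

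$$
\mathbb P(Y>\tau_*)\le2K\delta+q^K\le3\varepsilon/8.
$$

By Lemma 1(a), node $i$ can hold an unreliable packet only if $T_i^{\mathcal S}<Y$. Hence $\mathbb E[F]\le3\varepsilon/8+2\delta\le\varepsilon/2$. The variable $F(\mathcal S)/\varepsilon+|\mathcal S|/(2\alpha n)$ has mean at most $1$, so it is at most $1$ for some $\mathcal S$. ∎

### A. Slowing down unreliable packets

The following comparison uses the node-by-node replacement method of Kuulasmaa [10].

**Lemma 5.** *If each node is a skeptic independently with probability $\alpha<1$, then $\mathbb P(T_i^{\mathcal S}\le\tau)\le\mathbb P(T\le(1-\alpha)\tau)$.*

**Proof.** Give each directed edge an independent exponential length of rate $1/\Delta$. Add an arc from U to every node, with an independent exponential length of rate $\lambda_U/n$. Delete all arcs entering skeptics. By memorylessness, exploring shortest paths into $i$ reproduces the cluster of routes without skeptics. So $T_i^{\mathcal S}$ has the law of the distance from U to $i$.

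Fix a node $v$ and condition on all arcs that do not enter $v$. A simple path enters $v$ at most once. Thus the event that the distance is at most $\tau$ is either certain, or it says that some arc $e$ entering $v$ has length at most a threshold $c_e$. In the second case let $z=\sum_e\mathrm{rate}(e)\,c_e^+$. By concavity, the probability of the event is

$$
(1-\alpha)(1-e^{-z})\le1-e^{-(1-\alpha)z}.
$$

The right side is its probability when the arcs entering $v$ are never deleted but have their rates multiplied by $1-\alpha$.

Make this replacement at every node in turn. The final distance has the law of $T_i^{\varnothing}/(1-\alpha)$, and $T_i^{\varnothing}\ge T$. ∎

If $\alpha\ge Kw/\tau_*$, then $(1-\alpha)\tau_*\le a$, and Lemma 4 applies. By (5), independent placement therefore satisfies

$$
\mathbb E[F(\mathcal S)]\le\varepsilon/2\quad\text{whenever}\quad \alpha\ge\frac{2K\gamma}{\delta^2r}, \tag{6}
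$$

and $\alpha_\varepsilon\le4K\gamma/(\delta^2r)$.

### B. Confining unreliable packets

We now treat large $\gamma$. The first step relates the growth of the cluster to its node boundary, losing only a factor $\log\Delta$. Giakkoupis [11] proved a relation of this kind for synchronous push-pull rumor spreading. We use a family of potentials that interpolates between $|A|$ and a potential similar to his $|A|+|\partial A|/2$.

**Lemma 6.** *Start the cluster from any nonempty set $A_0$.*

*(a) If $0<k<n$ and $H$ is the first time at which $|\bar B_\tau|>k$, then $\mathbb E\int_0^H|\partial B_\tau|\,d\tau\le16sk$.*

*(b) With probability at least $1/5$, we have $|B_{4s}|>|\bar A_0|/5$.*

**Proof.** Let $\mathcal L$ be the generator of the cluster, and write $d_u=d_u(A)$. For $\theta\ge1$ put

$$
\Psi_\theta(A)=|A|+\sum_{u\notin A}\frac{d_u}{d_u+\theta},\qquad z_u=\frac{\theta}{(d_u+\theta)^2}.
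$$

When $v$ joins $A$, its own term rises by $\theta/(d_v+\theta)\ge d_vz_v$. The term of each neighbor $u\notin A$ rises by $\theta/[(d_u+\theta)(d_u+\theta+1)]\ge z_u/2$. Therefore

$$
\Delta\,\mathcal L\Psi_\theta\ge\sum_{v\notin A}d_v^2z_v+\frac12\sum_{uv}(d_vz_u+d_uz_v),
$$

where the last sum is over edges with both ends outside $A$. Since $z_u$ decreases with $d_u$, we have $d_vz_u+d_uz_v\ge d_uz_u+d_vz_v$. Each $v\notin A$ lies on $\Delta-d_v$ of these edges. Hence

$$
\mathcal L\Psi_\theta\ge\frac12\sum_{v\notin A}d_vz_v=-\frac\theta2\,\partial_\theta\Psi_\theta. \tag{7}
$$

We also have, using $\sum_{u\notin A}d_u\le\Delta\min\{|A|,|\partial A|\}$,

$$
\Psi_1\ge|A|+\tfrac12|\partial A|,\qquad \Psi_{4\Delta}\le|A|+\tfrac14\min\{|A|,|\partial A|\}. \tag{8}
$$

For (a), let $\Phi=\int_1^{4\Delta}\Psi_\theta\,d\theta/\theta$. Then $0\le\Phi(A)\le s|\bar A|$, and (7) and (8) give

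$$
\mathcal L\Phi\ge\tfrac12(\Psi_1-\Psi_{4\Delta})\ge|\partial A|/8.
$$

If $H>0$, then $k\ge\Delta+1$ and $|\bar B_H|\le k+\Delta\le2k$. Dynkin's formula now gives (a).

For (b), let $\beta=1/(\Delta+1)$ and $\theta(\tau)=e^{\tau/4}$. Every jump of $\beta\Psi_\theta$ lies in $[0,1]$, and $1-e^{-y}\ge y/2$ on this interval. So the drift of $Z_\tau=\exp(-\beta\Psi_{\theta(\tau)}(B_\tau))$ is at most

$$
\beta Z_\tau\Big(-\tfrac12\mathcal L\Psi_\theta-\tfrac\theta4\partial_\theta\Psi_\theta\Big)\le0,
$$

by (7). Thus $\mathbb E[Z_{4s}]\le Z_0\le e^{-\beta|\bar A_0|/2}$. If $|B_{4s}|\le|\bar A_0|/5$, then (8) and $\theta(4s)=4\Delta$ give $Z_{4s}\ge e^{-\beta|\bar A_0|/4}$. By Markov's inequality, this has probability at most $e^{-\beta|\bar A_0|/4}\le e^{-1/4}<4/5$. ∎

**Lemma 7.** *Suppose $\gamma\ge80s$ and $\gamma>40/\mu$. Put $k=20n/(\mu\gamma)$, which is less than $n/2$, and $\phi=210s/\gamma$. Then some nonempty set $A$ has $|\bar A|\le k$ and $|\partial A|\le\phi|\bar A|$.*

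**Proof.** Suppose not. For $l\ge0$, let $k_l=k2^{-l}$, and let $H_l$ be the first time at which $|\bar B_\tau|>k_l$. By Lemma 6(a),

$$
\mathbb P(T<H_l)\le\frac\mu n\,\mathbb E\int_0^{H_l}|B_\tau|\,d\tau\le\frac{16\mu sk_l}{n\phi}.
$$

The same lemma shows that, from any state, the expected time spent with $k_{l+1}<|\bar B_\tau|\le k_l$ is at most $16sk_l/(\phi k_{l+1})=32s/\phi$. Such time is spent after $T$ only if $T<H_l$. The strong Markov property at $T$ gives

$$
\mathbb E[(H_0-T)^+]\le\sum_{l\ge0}\frac{16\mu sk_l}{n\phi}\cdot\frac{32s}{\phi}=\frac{1024\mu ks^2}{n\phi^2}<\frac\gamma2 .
$$

After $\max\{T,H_0\}$, apply Lemma 6(b) in consecutive intervals of length $4s$. The cluster exceeds size $k/5$ within expected time $20s\le\gamma/4$. A further packet is then found within expected time $5n/(\mu k)=\gamma/4$. Adding the three bounds gives $\mathbb E[T_2-T_1]<\gamma$, a contradiction. ∎

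Pieces of size $k$ are still too large for our purpose, so we cut them further. The construction combines averaging over translates, as in [12], with random partitions by first covering, as in [13].

**Lemma 8.** *Suppose $A\neq\varnothing$, $|\bar A|\le k<n/2$ and $|\partial A|\le\phi|\bar A|$. Let $2\phi\le\eta\le1/8$ and $\kappa=1+\lceil\eta^{-1}\log(1/\eta)\rceil$. There is a random set $\mathcal S$ such that, for all $i$,*

$$
\mathbb E|\mathcal S|\le\kappa\phi n,\qquad \mathbb E|C_i|\le25\eta k.
$$

*Here $C_i$ is the component of $i$ after $\mathcal S$ is removed, and is empty if $i\in\mathcal S$.*

**Proof.** Draw independent uniform automorphisms $g_1,g_2,\ldots$ of the graph. Let $J(v)$ be the first $j$ with $v\in g_j\bar A$, and call $v$ a *wall* if $v\in g_{J(v)}\partial A$. Each $g_j^{-1}v$ is uniform, so $v$ is a wall with probability $|\partial A|/|\bar A|\le\phi$.

If $u$ is not a wall, every neighbor $v$ of $u$ has $J(v)\le J(u)$. Adjacent nodes that are not walls therefore have the same value of $J$.

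The function $\rho(u,v)=\mathbb P(J(u)\ne J(v))$ is a pseudometric that is invariant under automorphisms. It is at most $2\phi\le\eta$ on edges. At most $k$ nodes share any value of $J$, so

$$
\sum_v(1-\rho(i,v))\le k. \tag{9}
$$

Consequently the closed $\rho$-ball of radius $\frac12$ about $i$ has at most $2k<n$ nodes.

Take a path from $i$ to a node outside this ball. For each integer $j\ge0$ with $(3j+2)\eta\le\frac12$, let $u_j$ be the first node of the path with $\rho(i,u_j)\ge3j\eta$. Then $\rho(i,u_j)<(3j+1)\eta$. The closed balls of radius $\eta$ about the $u_j$ are thus disjoint and lie in the ball of radius $\frac12$. There are at least $1/(12\eta)$ of them. By transitivity all balls of radius $\eta$ have the same size, which is therefore at most $24\eta k$.

Repeat the construction $\kappa$ times independently, and let $\mathcal S$ consist of all the walls. A node of $C_i$ agrees with $i$ in every repetition. By (9),

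$$
\mathbb E|C_i|\le\sum_v(1-\rho(i,v))^\kappa\le24\eta k+(1-\eta)^{\kappa-1}k\le25\eta k. \qquad∎
$$

We can now prove the main result.

**Theorem 1.** *On every connected vertex-transitive network, and for every $0<\varepsilon<1$,*

$$
\alpha_\varepsilon\le C\min\Big\{\frac{\Pi}{x_{\min}},\frac{\log\Delta}{\Pi}\Big\}\le C\sqrt{\frac{\log\Delta}{x_{\min}}}\le C'\sqrt{\frac{\log\Delta}{\log n}}.
$$

*Moreover, for every set of skeptics, every node has $x_i\le(1+\lambda_U/\lambda_R)\,x_{\min}$.*

**Proof.** The age bound follows from Lemma 2. The bound $\alpha_\varepsilon\le C\gamma/r$ was obtained with (6). We show that also $\alpha_\varepsilon\le Cs/\gamma$.

An unfiltered packet at $i$ was injected in $C_i$, and its delay is at least $T$. Hence, for any random $\mathcal S$,

$$
\mathbb P(T_i^{\mathcal S}\le\tau_*)\le\delta+\lambda_UKw\,\mathbb E|C_i|/n. \tag{10}
$$

Put $\eta=\delta^3/(500K)$ and $C_0=420/\eta+41/\mu$. If $\gamma<C_0s$, then $\alpha_\varepsilon\le1\le C_0s/\gamma$. Otherwise the hypotheses of Lemmas 7 and 8 hold. For the resulting set $\mathcal S$, (5) shows that the last term of (10) is at most

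$$
\mu K\cdot\frac{\gamma}{\delta^2}\cdot25\eta\cdot\frac{20}{\mu\gamma}=\delta.
$$

Lemma 4 then gives $\alpha_\varepsilon\le2\kappa\phi=420\kappa s/\gamma$.

By (1) and $s\le3\log\Delta$, this proves the first inequality. The second holds because a minimum is at most the geometric mean, and the third follows from (2). ∎

Letting $\varepsilon$ decrease slowly, we see that $o(n)$ skeptics achieve $F\to0$ along every sequence of connected vertex-transitive networks with $\Delta=n^{o(1)}$.

## IV. Lower Bounds on the Number of Skeptics

We now turn to bounds that hold for every placement. Put

$$
f_0=\frac{\lambda_U}{\lambda_U+\lambda_R}\Big(\frac{\lambda_E}{\lambda_E+\lambda_R}\Big)^{G+1}.
$$

For $G=1$, this is the fast-gossip limit of $F$ found in [1].

**Theorem 2.** *On every connected vertex-transitive network, every $\mathcal S$ satisfies*

$$
F(\mathcal S)\ge f_0-(e^2r+2)\,|\mathcal S|/n.
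$$

*In particular, $\alpha_\varepsilon\ge c/x_{\min}$ when $\varepsilon<f_0$.*

**Proof.** The leader at $(i,0)$ is unreliable with probability $q$. Beyond delay $T$, available reliable packets appear at rate at most $\lambda_R$, and event updates appear at rate $\lambda_E$. So with probability at least $f_0$, the leader is unreliable and more than $G$ versions fresher than every available reliable packet.

Each node other than $i$ joins the cluster through a transmission to an earlier member. Following these transmissions from the leader's point of injection gives a route $\pi_i$. By Lemma 1(b), node $i$ holds an unreliable packet with probability at least $f_0-\mathbb P(\pi_i\text{ meets }\mathcal S)$.

By the route count of Section II, the probability that $\pi_i$ has at least $h$ hops is at most

$$
\mathbb P(T>h/e^2)+(h/e^2)^h/h!\le\mathbb P(T>h/e^2)+e^{-h}.
$$

Summing over $h\ge1$ shows that $\pi_i$ has at most $e^2r+2$ nodes on average. By transitivity, $\sum_i\mathbb P(v\in\pi_i)$ does not depend on $v$, so it equals this average. Summing over $v\in\mathcal S$ and dividing by $n$ proves the claim. ∎

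Some networks need many more skeptics. We construct one in which the two mechanisms of Section III are equally expensive.

**Theorem 3.** *There is $\varepsilon_0>0$, depending only on $G$ and the rates, with the following property. Let $m$ be odd and sufficiently large, and let $\Delta$ be even with $(\log m)^3\le\Delta\le m$. There is a connected vertex-transitive network of degree $\Delta$ on $n=m\lceil\log m\rceil$ nodes in which $F(\mathcal S)\ge\varepsilon_0$ for every $\mathcal S$ with*

$$
|\mathcal S|\le\frac{n}{800}\sqrt{\frac{\log\Delta}{\log n}}.
$$

**Proof.** Put

$$
M=\log m,\quad L=\lceil M\rceil,\quad D=\Delta-2,\quad \zeta=4/M,\quad \ell=\big\lceil\sqrt{M/s}\,\big\rceil,\quad W=\ell s.
$$

Since $s\le2M$, we have $\ell\le2\sqrt{M/s}$. It follows that

$$
M\le\ell W\le4M,\qquad W\le3M,\qquad |\mathcal S|\le n/(400\ell).
$$

All $O(\cdot)$ constants in this proof are absolute.

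*The network.* Choose $D/2$ distinct pairs $\{g,-g\}$ of nonzero elements of $\mathbb Z_m$ uniformly at random, and form the Cayley graph. Each nontrivial eigenvalue, divided by $D$, is an average of $D/2$ cosines sampled without replacement from a population of mean $-1/(m-1)$. By Hoeffding's inequality [14], it exceeds $\zeta$ with probability at most $e^{-D\zeta^2/4}\le m^{-2}$. We may therefore fix a choice in which none exceeds $\zeta$. This graph is connected, and every set $A$ of its nodes contains at most

$$
D|A|\,(|A|/m+\zeta) \tag{11}
$$

ordered pairs of adjacent nodes.

Arrange $L$ copies of this graph, called *layers*, in a cycle, and join corresponding nodes of consecutive layers. The resulting network is connected and vertex-transitive, with degree $\Delta$.

*Cores without skeptics.* Let $\sigma_j$ be the fraction of skeptics in layer $j$. Call layer $j$ *good* if

$$
\sigma_j\le\frac1{100\ell}\quad\text{and}\quad\sigma_j+\cdots+\sigma_{j+\ell-1}\le\frac1{100}.
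$$

By Markov's inequality, at least half of the layers are good.

We prune each layer with $\sigma_j\le1/100$ in the manner of Upfal [15]. Remove its skeptics, and then repeatedly remove any node with more than $(2\sigma_j+\zeta)D$ removed neighbors in the layer. If $\sigma_j=0$, nothing is removed. Otherwise, $\sigma_jm$ further removals would produce a set of size $2\sigma_jm$ that violates (11). The remaining *core* therefore has at least $0.98m$ nodes.

Let $B^{\mathcal S}_\tau$ be the cluster formed by routes without skeptics. Suppose it contains $y<m/2$ nodes of the core of layer $j$. By (11) and the pruning rule, edges within the layer add a new core node at rate at least

$$
\frac D\Delta\,y\Big(1-\frac ym-2\sigma_j-2\zeta\Big)\ge\frac y3. \tag{12}
$$

*Unreliable packets spread quickly.* Let $i$ lie in the core of a good layer $j$. Sum the reciprocal of the left side of (12) over $1\le y<m/2$. The result is at most $M+O(1+M/\ell)=M+O(W)$.

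Now suppose the cluster contains at least $m/2$ nodes of one of the layers $j,\ldots,j+\ell-2$, and $y<m/2$ nodes of the next core. If $y<m/4$, at least $m/2-m/50-m/4\ge m/5$ nodes of that core lie outside the cluster and are joined to it by edges between layers. Together with (12), this gives a growth rate of at least $(y+m/\Delta)/5$. If $y\ge m/4$, the same bound follows from (12) alone. Moreover,

$$
\sum_{0\le y<m/2}\frac{5}{y+m/\Delta}\le10s.
$$

In every layer the squares of the reciprocal rates sum to $O(1)$. The time needed to collect $m/2$ nodes in each of the $\ell$ layers is thus dominated by a sum of independent exponentials, with mean at most $M+O(W)$ and variance $O(\ell)$. By Chebyshev's inequality, there is an absolute constant $C_1$ such that $\tau_1=M+C_1W$ satisfies

$$
\mathbb P\big(|B^{\mathcal S}_{\tau_1}|\ge\ell m/2\big)\ge\tfrac12. \tag{13}
$$

*Reliable packets are not much quicker.* Let $\tau_2=\tau_1+W+1$, which is $O(M)$. The expected number of routes from time $-\tau$ to $(i,0)$ with exactly $h$ hops between layers is $e^{\tau D/\Delta}(2\tau/\Delta)^h/h!$. For $\tau\le\tau_2$ and large $m$ we have $2\tau/\Delta\le e^{-s/2}$, because $\Delta\ge M^3$. A layer at distance $h$ from that of $i$ therefore contains, on average, at most

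$$
\min\{m,\,e^\tau(2\tau/\Delta)^h\}\le m\min\{1,\,e^{\tau-M-hs/2}\}
$$

nodes of the full cluster $B_\tau$.

Summing over layers gives $\mathbb E|B_\tau|=O(me^{\tau-M})$ for $\tau\le M$, and $\mathbb E|B_\tau|=O(m\ell)$ for $M\le\tau\le\tau_2$. Hence

$$
\mathbb E[\Lambda(\tau_2)]=O\big((1+\ell W)/L\big)\le C_2
$$

for an absolute constant $C_2$.

*Conclusion.* With probability at least $1/4$, both the event in (13) and $\Lambda(\tau_2)\le4C_2$ hold. Condition on gossip transmissions for which they do. The following three events are then independent:

- An unreliable packet is injected into $B_{\tau_1}^{\mathcal S}$ with delay in $(\tau_1,\tau_1+W)$. This has probability at least $1-e^{-\lambda_U\ell W/(2L)}\ge1-e^{-\lambda_U/4}$.
- At least $G+1$ event updates occur at delays in $(\tau_1+W,\tau_2)$. This has a fixed positive probability.
- No available reliable packet has delay at most $\tau_2$. This has probability at least $e^{-4\lambda_RC_2}$.

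When all three occur, $i$ holds an unreliable packet by Lemma 1(b). At least $0.49n$ nodes lie in cores of good layers, so $F(\mathcal S)\ge\varepsilon_0$ for a constant $\varepsilon_0>0$. ∎

Thus, for $\varepsilon<\varepsilon_0$, Theorem 1 gives the exact worst-case order in this range of degrees. In particular, for every fixed $0<\beta<1$, some connected vertex-transitive networks of degree about $n^\beta$ need a positive fraction of skeptics. So the condition $\Delta=n^{o(1)}$ cannot be relaxed to any polynomial bound on the degree.

## V. Results for Common Topologies

Call a network an *$h$-expander* if at least $h\Delta|A|$ edges leave every set $A$ with $|A|\le n/2$. The fully connected network of [1], [2] is a $\frac12$-expander.

**Corollary 1.** *Fix $h>0$. On vertex-transitive $h$-expanders, $\alpha_\varepsilon=\Theta(1/\log n)$ for every fixed $\varepsilon<f_0$. If nodes are skeptics independently with probability $\alpha$, where $\alpha\log n\to\infty$, then $\mathbb E[F]\to0$ and $x_i=(1+o(1))x_{\min}$ for every node.*

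**Proof.** The cluster spends expected time at most $1/(hj)$ at each size $j\le n/2$. Hence $r\le(1+\log n)/h+2/\mu$ and $\mathbb P(|B_T|\le j)\le\mu j/(hn)$. The strong Markov property at $T$ gives

$$
\gamma\le\sum_{j\le n/2}\frac{\mu j}{hn}\cdot\frac1{hj}+\frac2\mu\le\frac{\mu}{2h^2}+\frac2\mu .
$$

The claims about $\alpha_\varepsilon$ and $F$ now follow from Theorems 1 and 2, together with (1), (2) and (6).

For the age, Markov's inequality gives $a\le r/(1-\delta)$. Lemmas 2 and 4 and the Cauchy–Schwarz inequality then give

$$
\mathbb E[Y]\le\tau_*+\sqrt{\varepsilon\,\mathbb E[Y^2]}\le\frac{r}{1-\delta}+\frac{K\gamma}{\delta^2}+C\sqrt\varepsilon\,r,
$$

where $C$ does not depend on $\varepsilon$. Divide by $r$, let $n\to\infty$, and then let $\varepsilon\to0$. The claim follows because $\lambda_Er\le x_i\le\lambda_E\mathbb E[Y]$. ∎

**Corollary 2.** *Fix $d\ge1$ and $\varepsilon<f_0$. On the torus $\mathbb Z_N^d$ with $n=N^d$ nodes, $\alpha_\varepsilon=\Theta(n^{-1/(d+1)})$. In particular, the ring needs $\Theta(\sqrt n)$ skeptics.*

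**Proof.** By [6, Example 4], $r=\Theta(n^{1/(d+1)})$ when $\mu=1$. Since $\Lambda^{-1}$ is concave and vanishes at $0$, any other fixed $\mu$ changes $r$ by a bounded factor. Theorem 2 gives the lower bound.

For the upper bound, write coordinates in $\{0,\ldots,N-1\}$. Let $\mathcal S$ consist of the nodes with some coordinate divisible by $\lceil\eta r\rceil$, where $\eta>0$ is a constant. For large $n$, we have $|\mathcal S|/n\le2d/(\eta r)$ and $|C_i|\le(\eta r)^d$. Markov's inequality gives $w\le b\le r/\delta$. The last term of (10) is therefore $O(\eta^d)$, which is at most $\delta$ for small $\eta$. Lemma 4 completes the proof. ∎

On all these topologies the optimal fraction of skeptics has the order of the reciprocal of the version age. Theorem 3 shows that this rule does not extend to all vertex-transitive networks. We do not know the worst-case order for degrees below $(\log n)^3$. For bounded degree and small $\varepsilon$, our results place it between $1/\log n$ and $1/\sqrt{\log n}$.
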